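# Strong convergence of an inertial subgradient extragradient method for variational inequalities and fixed point problems that may have no common solution

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47H09, 47J25, 65K15

**Keywords:** Strong convergence; Subgradient extragradient method; Pseudomonotone operator; Quasi-nonexpansive mapping; Inconsistent problem; Best approximation pair

**Abstract.** In a real Hilbert space, let $V\neq\emptyset$ be the solution set of a variational inequality with a pseudomonotone, Lipschitz, sequentially weakly continuous operator. Let $T$ be quasi-nonexpansive with $I-T$ demiclosed at zero. The strong convergence theorem of Guo, Cai and Tan requires $V\cap\mathrm{Fix}(T)\neq\emptyset$. We remove this requirement by a modified method that has a radius parameter and needs no extra operator evaluations. With a constant radius, the method always converges strongly to a point of $V$. If the feasible set is bounded, the radius can be chosen so that the limit minimizes the distance to $\mathrm{Fix}(T)$ up to any prescribed factor $1+\delta$, and is the minimum-norm common solution when one exists. With a logarithmically growing radius, the method finds that common solution on unbounded sets too. Under Hölder error bounds with unknown exponents, it also finds the minimum-norm point of $V$ nearest to $\mathrm{Fix}(T)$, provided the distance is attained. Finally, no method that sees $T$ only through its values can both converge always and be exact under such error bounds, even in $\mathbb R^3$ and with randomization.

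## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Our aim is to solve a variational inequality together with a fixed point problem without assuming that the two are compatible. For $F:\mathcal H\to\mathcal H$, the variational inequality asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.$$
We write $V=\mathrm{VI}(C,F)$ for its solution set, and $K=\mathrm{Fix}(T)$ for the fixed point set of $T:\mathcal H\to\mathcal H$.

Korpelevich's extragradient method [1] is
$$t_n=P_C(x_n-\tau Fx_n),\qquad x_{n+1}=P_C(x_n-\tau Ft_n).$$
Censor et al. [2] replaced its second projection by a projection onto a half-space. Guo, Cai and Tan [3] combined this idea with inertia, two proportional adaptive step sizes and a Mann step:
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ t_n=P_C(w_n-\frac{\tau_n}{\eta}Fw_n),\\ H_n=\{x\in\mathcal H:\langle w_n-\frac{\tau_n}{\eta}Fw_n-t_n,x-t_n\rangle\le0\},\\ z_n=P_{H_n}(w_n-\tau_nFt_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nTz_n.\end{cases}\tag{1}$$
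Their main theorem gives $x_n\to P_{V\cap K}0$ for pseudomonotone, Lipschitz, sequentially weakly continuous $F$ and quasi-nonexpansive $T$, provided $V\cap K\neq\emptyset$. It also needs $I-T$ to be demiclosed at zero (see Example 2).

Much work has gone into weakening the assumptions on $F$; see, for instance, [4–6]. We address the assumption $V\cap K\ne\emptyset$. It is hard to check in advance, and a small change of the data can destroy it. Without it, the limit of (1) may solve neither problem (Example 1). Outer approximation methods such as [7] reveal an empty target set by diverging or breaking down, but they then return no point.

The natural substitute for $V\cap K$ is the set
$$E=\{x\in V:d(x,K)=d(V,K)\},$$
where $d$ denotes distance. It equals $V\cap K$ when the intersection is nonempty. The closest work on approximating $E$ is of three kinds.

- If $P_V$ and $P_K$ are available, one can use alternating projections [8] or Dykstra's algorithm. The latter converges strongly whenever $E\ne\emptyset$ [9]. In our setting neither projection is available.
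- The methods of [10,11] treat finite intersections of half-spaces or of strictly convex sets. They work in Euclidean space and use inner loops of growing length.
- One can minimize $\|x-y\|^2$ over $V\times K$ by a hierarchical method [12–15]. This function is not strongly convex. A fixed Tikhonov term restores strong convexity, but in general it shifts the limit even when $V\cap K\ne\emptyset$. With a vanishing Tikhonov term, strong convergence is obtained in [13,14] for nonexpansive mappings under an error bound, with parameters tied to its exponent.

We propose a variant of (1) with a second sequence and a radius $R_n$. Its Tikhonov term is governed by the observed discrepancy between the two sequences. Under the above assumptions on $F$ and $T$, and assuming only $V\neq\emptyset$, we prove the following.

1. For every constant radius, $\{x_n\}$ converges strongly to an explicitly described point $p\in V$ (Theorem 1). No error bound, compactness or uniqueness is needed. If $C$ is bounded, a suitable radius gives $d(p,K)\le(1+\delta)d(V,K)$, and $p=P_{V\cap K}0$ when $V\cap K\neq\emptyset$.
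2. If $R_n\to\infty$, the conclusion of [3] holds whenever $V\cap K\ne\emptyset$. If merely $E\neq\emptyset$, then $x_n\to P_E0$ when $R_n$ grows slowly enough (Theorem 2). One choice of parameters serves for all Hölder error bounds.
3. These restrictions are unavoidable for every method that sees $T$ only through its values (Theorem 3). The factor $1+\delta$ cannot be replaced by $1$, and the guarantees in items 1 and 2 cannot be combined.

To our knowledge, Theorems 1 and 3 are new. Theorem 2 adapts the multiscale idea of [13–15]. Our weight is modelled on Dinkelbach's treatment of fractional programs [16]. The proof of Theorem 3 uses a resisting oracle [17] and an alternation between instances, as in the lower bounds of [18].

## 2. Preliminaries

The standard facts below can be found in [19]. For $x,y\in\mathcal H$ and $\lambda\in[0,1]$,
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2,\tag{2}$$
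$$2\langle x,x-y\rangle=\|x\|^2-\|y\|^2+\|x-y\|^2.\tag{3}$$
Let $S$ be nonempty, closed and convex. A point $z\in S$ equals $P_Sx$ exactly when
$$\langle x-z,y-z\rangle\le0,\quad\forall y\in S.\tag{4}$$
In that case $\|z-y\|^2\le\|x-y\|^2-\|x-z\|^2$ for all $y\in S$.

The operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. The mapping $T$ is *quasi-nonexpansive* if $K\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in\mathcal H$ and $q\in K$. The set $K$ is then closed and convex. We call $I-T$ *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x\in K$.

The mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$. If such a mapping has a fixed point, it is quasi-nonexpansive and $I-T$ is demiclosed at zero. An example is the proximal mapping of a continuous convex function $f$, defined by
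$$y=\mathrm{prox}_fx\iff x-y\in\partial f(y).$$
Its fixed points are the minimizers of $f$.

We use the residual $r(x)=\|x-P_C(x-Fx)\|$.

**Lemma 1** ([20]). *If $F$ is pseudomonotone and continuous, then*
$$V=\{p\in C:\langle Fx,x-p\rangle\ge0\ \ \forall x\in C\}.$$

Thus $V$ is closed and convex. It is nonempty if $C$ is bounded. Indeed, the variational inequality on the convex hull of finitely many points of $C$ has a solution [21]. By pseudomonotonicity, this solution satisfies the corresponding finitely many inequalities in Lemma 1. Weak compactness of $C$ then gives a point satisfying all of them.

The next lemma is essentially known (cf. [22]).

**Lemma 2.** *Let $F$ be pseudomonotone and Lipschitz on $\mathcal H$, and sequentially weakly continuous on bounded subsets of $C$. If $x_k\rightharpoonup x$ and $r(x_k)\to0$, then $x\in V$.*

**Proof.** Put $t_k=P_C(x_k-Fx_k)$. Then $t_k\rightharpoonup x$ and $x\in C$. Fix $y\in C$. By (4) and Lipschitz continuity, $\liminf_k\langle Ft_k,y-t_k\rangle\ge0$.

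If $Fx=0$, then $x\in V$. Otherwise put $y_\varepsilon=y+\varepsilon Fx$ with $\varepsilon>0$. Since $Ft_k\rightharpoonup Fx$, we have $\langle Ft_k,y_\varepsilon-t_k\rangle>0$ for large $k$. Hence $\langle Fy_\varepsilon,y_\varepsilon-t_k\rangle\ge0$. Let $k\to\infty$, then let $\varepsilon\to0$, and apply Lemma 1. □

**Lemma 3.** *Let $S$ be closed and convex, $x_k\rightharpoonup x\in S$ and $p=P_S0$. If $\limsup\|x_k\|\le\|p\|$, or if $\limsup\langle x_k,x_k-p\rangle\le0$, then $x_k\to p$.*

**Proof.** By (3), the second hypothesis implies the first. Now use
$$\|x_k-p\|^2=\|x_k\|^2-\|p\|^2-2\langle p,x_k-p\rangle$$
and $\langle p,x-p\rangle\ge0$. □

The last lemma is a variant of Maingé's subsequence technique [23]. Let $\phi_n\ge0$, $\kappa_n>0$ and $\sum\kappa_n=\infty$. We call an infinite set $N\subset\mathbb N$ *critical for $(\phi_n,\kappa_n)$* if
$$\liminf_{n\in N}\frac{\phi_{n+1}-\phi_n}{\kappa_n}\ge0.$$

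**Lemma 4.** *A critical set exists. If $\varepsilon\ge0$ and $\liminf_{n\in N}\phi_{n+1}\le\varepsilon$ for every critical set $N$, then $\limsup_n\phi_n\le\varepsilon$.*

**Proof.** If there were no critical set, then $\phi_{n+1}\le\phi_n-c\kappa_n$ for some $c>0$ and all large $n$. This contradicts $\phi_n\ge0$.

Fix $\varepsilon'>\varepsilon$. The set $\{n:\phi_{n+1}\ge\varepsilon'\}$ contains no critical set. So there is $c>0$ such that, for large $n$,
$$\phi_{n+1}\ge\varepsilon'\ \Longrightarrow\ \phi_{n+1}\le\phi_n-c\kappa_n.$$
Since $\sum\kappa_n=\infty$, we have $\phi_n<\varepsilon'$ for arbitrarily large $n$. The same implication then keeps all later terms below $\varepsilon'$. □

## 3. Main results

We work under the following assumptions.

**Condition 1.** The set $C\subset\mathcal H$ is nonempty, closed and convex.

**Condition 2.** The operator $F$ is pseudomonotone and $L$-Lipschitz on $\mathcal H$, and sequentially weakly continuous on bounded subsets of $C$. The mapping $T$ is quasi-nonexpansive and $I-T$ is demiclosed at zero.

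**Condition 3.** $V\neq\emptyset$.

Let $\{R_n\}$ be positive and nondecreasing. Let $\alpha_n,\gamma_n\in(0,1)$, let $\{\beta_n\}$ lie in a compact subset of $(0,1)$, and let $\theta_n\ge0$. We always assume
$$\sum_{n}\alpha_n=\infty,\qquad\gamma_n\to0,\qquad\frac{\alpha_n}{\gamma_n}\to0,\qquad\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0.\tag{5}$$
All parameters allowed in [3] are allowed here, with $\gamma_n=\sqrt{\alpha_n}$. For $R>0$ define
$$a_R(x,y)=\begin{cases}\dfrac{R^2-\|x\|^2}{R^2-\|x\|^2+\|x-y\|^2},&\|x\|<R,\\[2mm]0,&\|x\|\ge R.\end{cases}$$

---

**Algorithm 1**

**Initialization:** Choose $\tau_1>0$, $0<\mu<\eta\le1$ and $x_0,x_1,y_1\in\mathcal H$.

**Iterative Steps:** For $n\ge1$, do the following.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** With $H_n$ as in (1), compute
$$t_n=P_C\Big(w_n-\frac{\tau_n}{\eta}Fw_n\Big),\qquad z_n=P_{H_n}(w_n-\tau_nFt_n).$$
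If $\langle Fw_n-Ft_n,z_n-t_n\rangle\le0$, put $\tau_{n+1}=\tau_n$. Otherwise put
$$\tau_{n+1}=\min\Big\{\tau_n,\ \mu\frac{\|w_n-t_n\|^2+\|z_n-t_n\|^2}{2\langle Fw_n-Ft_n,z_n-t_n\rangle}\Big\}.$$

**Step 3.** Compute $s_n=(1-\beta_n)y_n+\beta_nTy_n$ and $a_n=a_{R_n}(z_n,s_n)$. Put
$$\begin{aligned}x_{n+1}&=(1-\alpha_n)\big[(1-\gamma_n)z_n+\gamma_na_ns_n\big],\\ y_{n+1}&=(1-\alpha_n)\big[(1-\gamma_na_n)s_n+\gamma_na_nz_n\big].\end{aligned}$$

---

Steps 1 and 2 are those of [3]. As there, an iteration uses two values of $F$, one value of $T$ and one projection onto $C$, and $L$ need not be known.

In $\mathcal H\times\mathcal H$ put
$$u_n=(x_n,y_n),\quad v_n=(z_n,s_n),\quad G_n=\big(a_n(z_n-s_n)+(1-a_n)z_n,\ a_n(s_n-z_n)\big).$$
Then
$$u_{n+1}=(1-\alpha_n)(v_n-\gamma_nG_n),\qquad\|G_n\|\le2\|v_n\|.\tag{6}$$
In particular, $u_{n+1}-v_n\to0$ along any subsequence on which $v_n$ is bounded.

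We also put $\Delta_n=r(z_n)^2+\|y_n-Ty_n\|^2$. Since $\|s_n-y_n\|^2\le\Delta_n$, Lemma 2 and demiclosedness show that, along any subsequence,
$$\Delta_n\to0\ \text{ and }\ v_n\rightharpoonup v\quad\Longrightarrow\quad v\in V\times K.\tag{7}$$

Conditions 1–3 are assumed in Lemmas 5–7. The first of them follows [3, Lemmas 7 and 8]. We include its proof because $p$ need not be a fixed point of $T$ here.

**Lemma 5.** *There is $c>0$ such that, for all large $n$ and all $p\in V$, $q\in K$,*
$$\|z_n-p\|^2\le\|w_n-p\|^2-c\,r(z_n)^2,\qquad\|s_n-q\|^2\le\|y_n-q\|^2-c\|y_n-Ty_n\|^2.$$

**Proof.** The second inequality follows from (2). For the first, put $m_n=\|w_n-t_n\|^2+\|z_n-t_n\|^2$. Since $2\langle Fw_n-Ft_n,z_n-t_n\rangle\le Lm_n$, the nonincreasing sequence $\{\tau_n\}$ is bounded below by $\min\{\tau_1,\mu/L\}$. Hence $\tau_n/\tau_{n+1}\to1$.

We have $p\in C\subset H_n$ and $\langle Ft_n,t_n-p\rangle\ge0$. Therefore
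$$\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-z_n\|^2-2\tau_n\langle Ft_n,z_n-t_n\rangle.$$
The inclusion $z_n\in H_n$ and the step size rule give
$$2\tau_n\langle Fw_n,z_n-t_n\rangle\ge\eta\big(m_n-\|w_n-z_n\|^2\big),\qquad2\tau_n\langle Fw_n-Ft_n,z_n-t_n\rangle\le\frac{\mu\tau_n}{\tau_{n+1}}m_n.$$
As $\eta\le1$, it follows that
$$\|z_n-p\|^2\le\|w_n-p\|^2-\Big(\eta-\frac{\mu\tau_n}{\tau_{n+1}}\Big)m_n.$$
The coefficient of $m_n$ tends to $\eta-\mu>0$. Finally, put $\chi_n=\frac{\eta}{\tau_n}(w_n-t_n)-Fw_n$. Then $t_n=P_C(t_n+\chi_n)$ by (4), and so
$$r(z_n)\le\|z_n-t_n\|+\|t_n+\chi_n-z_n+Fz_n\|\le2\|z_n-t_n\|+\frac\eta{\tau_n}\|w_n-t_n\|+L\|w_n-z_n\|.$$
Thus $r(z_n)^2=O(m_n)$. □

**Lemma 6.** *We have $\|u_n\|+\|v_n\|=O(R_n)$. If $\{x_n\}$ is bounded, then $\{u_n\}$ and $\{v_n\}$ are bounded.*

**Proof.** Fix $p\in V$ and $q\in K$, and let $n$ be large. The point $y_{n+1}$ is a convex combination of $s_n$, $z_n$ and $0$. The weight of $z_n$ is positive only if $\|z_n\|<R_n$. Hence
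$$\|y_{n+1}-q\|\le\max\big\{\|y_n-q\|,\ \min\{R_n,\|z_n\|\}+\|q\|\big\}.$$
So $\|y_n\|+\|s_n\|=O(R_n)$. By Lemma 5 and (5), $\|z_n-p\|\le\|x_n-p\|+\alpha_n$. These two estimates give the second assertion.

Next, $x_{n+1}=(1-\lambda_n)z_n+\lambda_ns_n'$, where $\lambda_n=1-(1-\alpha_n)(1-\gamma_n)\ge\alpha_n$ and $\|s'_n\|\le\|s_n\|$. Therefore
$$\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\ 1+\|s_n\|+\|p\|\},$$
which gives the first assertion. □

For a given $u^*=(p,q)\in V\times K$, put $\phi_n=\|u_n-u^*\|^2$ and
$$\Gamma_n=\langle G_n,v_n-u^*\rangle=a_n\langle z_n-s_n,z_n-s_n-p+q\rangle+(1-a_n)\langle z_n,z_n-p\rangle.\tag{8}$$
The sequence $\{\Gamma_n\}$ is bounded below, because $\langle x,x-y\rangle\ge-\|y\|^2/4$.

**Lemma 7.** *There is $M>0$ such that, for all large $n$,*
$$\|v_n-u^*\|^2\le\big(\sqrt{\phi_n}+\|w_n-x_n\|\big)^2-c\Delta_n,\tag{9}$$
$$c\Delta_n+2\gamma_n\Gamma_n\le\phi_n-\phi_{n+1}+M(\gamma_n^2+\alpha_n)(1+\phi_n),\tag{10}$$
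$$2\Gamma_n\ge(1-a_n)\big(R_n^2-\|p\|^2+\|z_n-p\|^2\big)+a_n\big(\|z_n-s_n-p+q\|^2-\|p-q\|^2\big).\tag{11}$$

**Proof.** Adding the inequalities of Lemma 5 gives (9). By (6) and (2),
$$\phi_{n+1}\le\|v_n-u^*\|^2-2\gamma_n\Gamma_n+4\gamma_n^2\|v_n\|^2+\alpha_n\|u^*\|^2.$$
Together with (9) and (5), this gives (10). The definition of $a_n$ gives
$$a_n\|z_n-s_n\|^2\ge(1-a_n)(R_n^2-\|z_n\|^2),\quad\text{with equality if }a_n>0.\tag{12}$$
Expanding both terms of (8) by (3) and using (12), we obtain (11). □

We first treat a constant radius. Put $\rho_0=d(0,V)$ and $\rho_1=d(0,V\cap K)$, with $\rho_1=\infty$ if $V\cap K=\emptyset$.

**Theorem 1.** *Let Conditions 1–3 and (5) hold, and let $R_n\equiv R>0$. Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the point $p_R\in V$ given as follows.*

*(i) If $R\ge\rho_1$, then $p_R=P_{V\cap K}0$.*

*(ii) If $\rho_0<R<\rho_1$, then $p_R$ is the unique minimizer of $d(x,K)^2/(R^2-\|x\|^2)$ over $\{x\in V:\|x\|<R\}$.*

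*(iii) If $R\le\rho_0$, then $p_R=P_V0$.*

*If $R>\rho_0$, then also $y_n\to P_Kp_R$. In every case,*
$$d(p_R,K)\le\frac{d(x,K)}{\sqrt{1-\|x\|^2/R^2}}\quad\text{for all }x\in V\text{ with }\|x\|<R.\tag{13}$$

**Proof.** Inequality (13) follows from the description of $p_R$. We prove the rest in four claims. Once a critical set is fixed, limits are taken along it. Lemma 4 allows us to replace it by an infinite subset, and we do so freely.

**Claim 1.** *For any nondecreasing $\{R_n\}$ with $\lim R_n>\rho_1$, we have $u_n\to(p,p)$, where $p=P_{V\cap K}0$.*

Take $u^*=(p,p)$, and choose $\sigma>0$ with $R_n^2-\|p\|^2\ge\sigma$ for large $n$. By (11),
$$2\Gamma_n\ge(1-a_n)(\sigma+\|z_n-p\|^2)+a_n\|z_n-s_n\|^2\ge\min\{\sigma,\|z_n-s_n\|^2\}.\tag{14}$$
By (2), $\|G_n\|^2\le2a_n\|z_n-s_n\|^2+(1-a_n)\|z_n\|^2$. The first inequality in (14) bounds this by a constant multiple of $\Gamma_n$. Since $\gamma_n\to0$, the point $\bar v_n=v_n-\gamma_nG_n$ satisfies, for large $n$,
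$$\|\bar v_n-u^*\|^2\le\big(\sqrt{\phi_n}+\|w_n-x_n\|\big)^2-c\Delta_n-\gamma_n\Gamma_n.\tag{15}$$
Hence $\sqrt{\phi_{n+1}}\le(1-\alpha_n)\sqrt{\phi_n}+\alpha_n(1+\|u^*\|)$. So $\{u_n\}$ and $\{v_n\}$ are bounded.

Put $\kappa_n=\alpha_n/(1-\alpha_n)$. Then $\bar v_n=u_{n+1}+\kappa_nu_{n+1}$, and (15) yields
$$c\Delta_n+\gamma_n\Gamma_n+2\kappa_n\langle u_{n+1},u_{n+1}-u^*\rangle\le\phi_n-\phi_{n+1}+o(\kappa_n).$$
On a critical set for $(\phi_n,\kappa_n)$ we therefore have
$$\Delta_n\to0,\qquad\Gamma_n=O(\alpha_n/\gamma_n)\to0,\qquad\limsup\langle u_{n+1},u_{n+1}-u^*\rangle\le0.$$
By (14), $z_n-s_n\to0$. By (6) and (7), we may assume that $u_{n+1}$ converges weakly to a point of $\{(x,x):x\in V\cap K\}$. The minimum-norm element of this set is $u^*$. Lemma 3 gives $\phi_{n+1}\to0$, and Lemma 4 proves the claim.

From now on $R_n\equiv R$, so $\{u_n\}$ and $\{v_n\}$ are bounded by Lemma 6. The next two claims share one observation. Let $u^*=(p,q)\in V\times K$ with $\|p\|<R$, and put
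$$a^*=a_R(p,q)>0,\qquad\Lambda=R^2-\|p\|^2+\|p-q\|^2.$$
On a critical set for $(\phi_n,\gamma_n)$, (10) gives $\Delta_n\to0$ and $\limsup\Gamma_n\le0$. We may assume that $a_n\to\bar a$ and $v_n\rightharpoonup(\bar x,\bar y)\in V\times K$. Then (11) gives
$$\limsup\Big[(a^*-a_n)\Lambda+a_n\|z_n-s_n-p+q\|^2+(1-a_n)\|z_n-p\|^2\Big]\le0.\tag{16}$$
In particular, $\bar a\ge a^*$.

**Claim 2.** *If $\rho_0<R<\rho_1$, then the minimizer $p_R$ in (ii) exists and is unique, and $u_n\to(p_R,P_Kp_R)$.*

We first establish a semicontinuity property. Suppose that $(x^k,y^k)\rightharpoonup(x,y)\in V\times K$ and $a_R(x^k,y^k)\to\lambda>0$. Then $\|x\|\le R<\rho_1$, so $x\ne y$. The definition of $a_R$ and weak lower semicontinuity of the norm give
$$0<\lambda\|x-y\|^2\le(1-\lambda)(R^2-\|x\|^2).$$
Thus $\|x\|<R$ and $a_R(x,y)\ge\lambda$.

The supremum $a^*$ of $a_R$ on $V\times K$ is positive, so maximizing sequences are bounded. By the property just proved, the supremum is attained. Moreover $a^*<1$, since $R<\rho_1$. The maximizers are exactly the pairs $(p,P_Kp)$ in which $p$ minimizes the ratio in (ii).

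Let $u^*=(p,q)$ be any maximizer. On a critical set, the semicontinuity property gives $\bar a\le a^*$. Hence $\bar a=a^*\in(0,1)$, and (16) gives $z_n\to p$ and $s_n\to q$. So $\phi_{n+1}\to0$ on that set, and $u_n\to u^*$ by Lemma 4. Since $u^*$ was an arbitrary maximizer, the maximizer is unique.

**Claim 3.** *If $\rho_0<R=\rho_1$, then $u_n\to(\hat p,\hat p)$, where $\hat p=P_{V\cap K}0$.*

Fix $\varepsilon>0$. There is $\delta\in(0,\varepsilon)$ such that
$$(x,y)\in V\times K,\quad\|x\|\le R,\quad\|x-y\|\le\delta\quad\Longrightarrow\quad\langle\hat p,x\rangle\ge R^2-\varepsilon^2/2.\tag{17}$$
Otherwise a weak limit would give $x\in V\cap K$ with $\langle\hat p,x\rangle<\|\hat p\|^2$, contrary to (4).

For $\lambda\in(0,1)$ put $p^\lambda=(1-\lambda)\hat p+\lambda P_V0\in V$. Then $R^2-\|p^\lambda\|^2\ge\lambda(R^2-\rho_0^2)$ and $\|p^\lambda-\hat p\|^2=O(\lambda^2)$. So $a_R(p^\lambda,\hat p)\to1$ as $\lambda\to0$. Choose $u^*=(p^\lambda,\hat p)$ with $\|p^\lambda-\hat p\|\le\varepsilon$ and $(1-a^*)R^2\le a^*\delta^2$.

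On a critical set we have $\bar a\ge a^*>0$. Hence $\|z_n\|<R$ eventually, and $\limsup\|z_n-s_n\|\le\delta$ by (12). Applying (17) to $(\bar x,\bar y)$ gives
$$\limsup\|z_n-\hat p\|^2\le2R^2-2\langle\hat p,\bar x\rangle\le\varepsilon^2.$$
It follows that $\limsup\|v_n-u^*\|^2\le8\varepsilon^2$. By (6) and Lemma 4, the whole sequence satisfies $\limsup\phi_n\le8\varepsilon^2$. Thus $\limsup\|u_n-(\hat p,\hat p)\|\le4\varepsilon$, and $\varepsilon$ was arbitrary.

**Claim 4.** *If $R\le\rho_0$, then $x_n\to p=P_V0$.*

Put $\pi_n=\|x_n-p\|^2$. The proof of (10), applied to the first component alone, gives
$$c\,r(z_n)^2+2\gamma_n\langle z_n-a_ns_n,z_n-p\rangle\le\pi_n-\pi_{n+1}+o(\gamma_n).$$
On a critical set for $(\pi_n,\gamma_n)$ we get $r(z_n)\to0$. By Lemma 2, we may assume that $z_n$ converges weakly to a point of $V$. We may also assume that either all $a_n$ vanish or all are positive. In the first case $\limsup\langle z_n,z_n-p\rangle\le0$. In the second case $\|z_n\|<R\le\|p\|$. In both cases Lemma 3 gives $z_n\to p$, and so $\pi_{n+1}\to0$. Lemma 4 finishes the proof. □

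For a bounded feasible set, neither Condition 3 nor the existence of a common solution has to be assumed.

**Corollary 1.** *Let Conditions 1, 2 and (5) hold. Let $\varrho,\delta>0$, suppose that $\|x\|\le\varrho$ on $C$, and take $R_n\equiv\varrho\sqrt{1+1/\delta}$. Then $x_n\to p\in V$, $y_n\to P_Kp$, and*
$$d(p,K)\le(1+\delta)\,d(V,K).$$
*If $V\cap K\neq\emptyset$, then $p=P_{V\cap K}0$.*

**Proof.** Condition 3 holds by the comment after Lemma 1. Apply Theorem 1, noting that $1-\|x\|^2/R^2\ge1/(1+\delta)$ on $V$. □

We now let the radius grow. Suppose that $E\neq\emptyset$. The set $E$ is closed and convex. Put $p=P_E0$ and $g=P_Kp-p$. Then $g$ is the minimum-norm element of the convex set $K-V$, so
$$\langle g,x+g-y\rangle\le0\quad\text{for all }(x,y)\in V\times K.\tag{18}$$
Let $\omega(\varrho,\varepsilon)$ be the least nonnegative upper bound of $\langle g,x+g-y\rangle$ over all $x,y$ with
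$$\|x\|\le\varrho,\qquad\|y\|\le\varrho,\qquad r(x)\le\varepsilon,\qquad\|y-Ty\|\le\varepsilon.$$
By (18), Lemma 2, demiclosedness and weak compactness, $\omega(\varrho,\varepsilon)\to0$ as $\varepsilon\to0$ for each fixed $\varrho$.

**Theorem 2.** *Let Conditions 1–3 and (5) hold, and let $R_n\to\infty$.*

*(i) If $V\cap K\ne\emptyset$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_{V\cap K}0$.*

*(ii) If $V\cap K=\emptyset$, $E\neq\emptyset$ and*
$$R_n^4\Big(\gamma_n+\frac{\alpha_n}{\gamma_n}\Big)+R_n^2\,\omega\big(R_n^2,\gamma_n^{1/3}\big)\to0,\tag{19}$$
*then $x_n\to P_E0$ and $y_n\to P_KP_E0$ strongly.*

*(iii) If $E=\emptyset$, then $\{x_n\}$ is unbounded.*

**Proof.** Part (i) follows from Claim 1 above.

(ii) Take $u^*=(p,p+g)$ and $\kappa_n=\gamma_n/R_n^2$. By (19), $\kappa_n\ge\alpha_n$ for large $n$, so $\sum\kappa_n=\infty$. By Lemma 6 and (19), the last term of (10) is $o(\kappa_n)$. Since $\Gamma_n$ is bounded below, on a critical set for $(\phi_n,\kappa_n)$ we have
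$$\Delta_n=O(\gamma_n),\qquad\Gamma_n\le o(R_n^{-2}).$$
Put $h_n=s_n-z_n-g$. Eventually $\|z_n\|,\|y_n\|\le R_n^2$ and $\sqrt{\Delta_n}\le\gamma_n^{1/3}$. Therefore
$$-\langle g,h_n\rangle\le\omega(R_n^2,\gamma_n^{1/3})+\|g\|\sqrt{\Delta_n}=o(R_n^{-2}).\tag{20}$$
Inserting this into (8) gives
$$a_n\|h_n\|^2+(1-a_n)\langle z_n,z_n-p\rangle\le o(R_n^{-2}).$$
For large $n$ this excludes $\|z_n\|\ge R_n$, since $a_n$ would then vanish. So $b_n=R_n^2-\|z_n\|^2>0$. Multiplying by $b_n+\|g+h_n\|^2=O(R_n^2)$, we obtain
$$b_n\|h_n\|^2+\|g+h_n\|^2\langle z_n,z_n-p\rangle\le o(1).\tag{21}$$

By (20), $\|g+h_n\|^2\ge\|g\|^2/2>0$ eventually. Hence $\limsup\langle z_n,z_n-p\rangle\le0$. Thus $z_n$ is bounded and $b_n\to\infty$. Now (21) gives
$$b_n\|h_n\|^2\le\tfrac12\|p\|^2(\|g\|^2+\|h_n\|^2)+o(1),$$
so $h_n\to0$. By (7), we may assume that $v_n\rightharpoonup(x,x+g)\in V\times K$. Then $x\in E$, and Lemma 3 gives $z_n\to p$. Hence $v_n\to u^*$ and $\phi_{n+1}\to0$. Lemma 4 proves (ii).

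(iii) Suppose that $\{x_n\}$ is bounded. By Lemma 6, $\{u_n\}$ and $\{v_n\}$ lie in a closed ball $\mathcal B$, and so $a_n\to1$. Take any $u^*=(p,q)\in V\times K$ and a critical set for $(\phi_n,\gamma_n)$. By (10), (8) and (3), we have $\Delta_n\to0$ and $\limsup\|z_n-s_n\|\le\|p-q\|$. By (7), some $(x,y)\in(V\times K)\cap\mathcal B$ satisfies $\|x-y\|\le\|p-q\|$. So $d(V,K)$ is the infimum of $\|x-y\|$ over this weakly compact set. The infimum is attained, and $E\neq\emptyset$. □

**Remark 1.** For a fixed value of the radius, the expression in (19) tends to zero. It is also nondecreasing in the radius. By a diagonal argument, every problem with $E\ne\emptyset$ therefore satisfies (19) for all sufficiently slowly growing $\{R_n\}$. The admissible growth depends on the problem, but one choice covers a large class.

**Corollary 2.** *Let Conditions 1–3 and (5) hold with*
$$\alpha_n=\frac1{n+1},\qquad\gamma_n=\frac1{\sqrt{n+1}},\qquad R_n=\ln(n+1).$$
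*Suppose that $E\ne\emptyset$. If $V\cap K=\emptyset$, suppose also that there are $c_0,m,\nu>0$ with*
$$d(x,V)\le c_0(1+\|x\|)^mr(x)^\nu,\qquad d(x,K)\le c_0(1+\|x\|)^m\|x-Tx\|^\nu,\tag{22}$$
*each inequality being required when its residual is at most $1$. Then $x_n\to P_E0$ strongly.*

**Proof.** If $V\cap K\neq\emptyset$, use Theorem 2(i). Otherwise (18) and (22) give $\omega(\varrho,\varepsilon)\le2c_0\|g\|(1+\varrho)^m\varepsilon^\nu$ for $\varepsilon\le1$, so (19) holds. □

It remains to show that the restrictions above belong to the problem and not to Algorithm 1.

By a *method* we mean a rule that chooses, at step $n$, a query point $\xi_n$ and an output $x_n$. Both are functions of a random seed and the earlier answers $T\xi_1,\dots,T\xi_{n-1}$. We require only that they be random variables for each $T$. The rule knows $C$ and $F$ and has unlimited memory and computing power. Deterministic algorithms are included. So are algorithms with finite inner loops, by repeating outputs.

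Let $\mathcal T$ be the class of firmly nonexpansive mappings that have a fixed point. Call $T\in\mathcal T$ *regular* if, for some $c_0>0$,
$$d(x,\mathrm{Fix}(T))\le c_0\|x-Tx\|^{1/2}\quad\text{whenever }\|x-Tx\|\le1.$$

**Lemma 8.** *Let $\mathcal H=\mathcal H_0\times\mathbb R$. Let $D_1\supset D_2\supset\cdots$ be closed convex subsets of $\mathcal H_0$ with nonempty intersection $D$, and let $A_k\subset\mathcal H$ be nonempty. Suppose that a method satisfies $d(x_n,A_k)\to0$ almost surely whenever $T$ is regular and $\mathrm{Fix}(T)=D_k\times\{\zeta\}$ with $\zeta\in[0,1]$. Then there are $T\in\mathcal T$, $\zeta\in[0,1]$ and $n_1<n_2<\cdots$ such that $\mathrm{Fix}(T)=D\times\{\zeta\}$ and, with probability at least $1/2$, the outputs for $T$ satisfy $d(x_{n_k},A_k)\to0$.*

**Proof.** A *chain* is a finite or infinite sequence of sets $K_j=D_{k_j}\times J_j$, $j\ge1$. Here $\{k_j\}$ is nondecreasing, and $[0,1]=J_0\supset J_1\supset\cdots$ are compact intervals whose lengths satisfy $0<\ell_j\le\ell_{j-1}/2$. To a chain we attach
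$$Q=\bigcap_jK_j,\qquad f=\sup_j\ \ell_{j-1}\,d(\cdot,K_j)^2,\qquad T=\mathrm{prox}_f.$$
For the empty chain we take $T=I$.

The set $Q$ contains a point of norm at most $B=d(0,D)+1$. The convex function $f$ satisfies $0\le f\le d(\cdot,Q)^2$, so it is continuous. It vanishes exactly on $Q$. Hence $T\in\mathcal T$, $\mathrm{Fix}(T)=Q$ and $\|Tx\|\le\|x\|+2B$.

**Claim 1.** *If*
$$\ell_{n-1}\,d(x,K_n)^2>25\,\ell_n(\|x\|+3B)^2,\tag{23}$$
*then $Tx$ is the same for all chains that begin with $K_1,\dots,K_n$.*

Let $f$ and $T$ belong to the finite chain $K_1,\dots,K_n$. Put $y=Tx$ and $\delta=d(y,K_n)$. Since $x-y\in\partial f(y)$ and $0\le f\le d(\cdot,K_n)^2$, we have $t\|x-y\|\le(\delta+t)^2$ for all $t>0$. Thus $\|x-y\|\le4\delta$ and $d(x,K_n)\le5\delta$. By (23),
$$f(y)\ge\ell_{n-1}\delta^2>\ell_n(\|y\|+B)^2.$$
In any continuation of the chain, each new term of the supremum is at most $\ell_n(\|\cdot\|+B)^2$. So the function is unchanged near $y$, and its subdifferential at $y$ still contains $x-y$.

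**Claim 2.** *If the chain is infinite and $k_j$ is constant for $j\ge j_0$, then $T$ is regular.*

Put $y=Tx$ and $\delta=d(y,Q)$. Suppose that $\delta>0$, and let $j\ge j_0$ be the first index with $\ell_j\le\delta/2$. Then
$$d(y,K_j)\ge\delta-\ell_j\ge\delta/2,\qquad\ell_{j-1}\ge\min\{\ell_{j_0-1},\delta/2\}.$$
The subgradient inequality, evaluated at $P_Qy$, gives $f(y)\le\delta\|x-y\|$. Therefore
$$\|x-Tx\|\ge\frac\delta4\min\{\ell_{j_0-1},\delta/2\}.$$
This also holds when $\delta=0$. Since $d(x,Q)\le\|x-Tx\|+\delta$, the mapping $T$ is regular.

**Claim 3.** *Some infinite chain yields the required mapping.*

Given a chain of length $n-1$ and an index $k$ no smaller than those already used, we define a *$k$-extension* as follows. Let $\xi_n$ be the $n$th query when the method runs on the mapping of this chain. Pick an interior point $\zeta$ of $J_{n-1}$ that is not an atom of the last coordinate of $\xi_n$. Put $K_n=D_k\times[\zeta,\zeta+\ell_n]$.

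Let $\Omega_n$ be the event that $\xi_n$ satisfies (23). Its probability tends to $1$ as $\ell_n\to0$. Choose an admissible $\ell_n$ for which it is at least $1-2^{-n-1}$. Suppose that a chain is built by such extensions. By Claim 1 and induction, on $\Omega_1\cap\dots\cap\Omega_n$ the first $n$ queries, answers and outputs are the same for all chains that begin with $K_1,\dots,K_n$.

Start from the empty chain and $n_0=0$. At stage $k$ we have a chain of length $n_{k-1}$. Continue it indefinitely by $k$-extensions. By Claim 2, the resulting mapping $T_k$ is regular, and its fixed point set has the form $D_k\times\{\zeta_k\}$. By hypothesis there is $n_k>n_{k-1}$ such that the output for $T_k$ satisfies $d(x_{n_k},A_k)\le1/k$ with probability at least $1-2^{-k}$. Keep only the first $n_k$ sets and pass to stage $k+1$.

The retained sets form an infinite chain whose intersection has the form $D\times\{\zeta\}$. Let $T$ be its mapping. The retained events $\Omega_n$ all occur with probability at least $1/2$. When they do, the outputs for $T$ and $T_k$ agree at time $n_k$ for every $k$. The Borel–Cantelli lemma finishes the proof. □

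In the next theorem $F=0$, so $V=C$ and $r=d(\cdot,C)$. Conditions 1–3 then hold for every $T\in\mathcal T$, and (22) holds for every regular $T$. We say that a method *solves* $T$ if $d(x_n,E)\to0$ almost surely.

**Theorem 3.** *Let $F=0$ and $C=S\times\{0\}\times[0,1]$.*

*(i) Let $\mathcal H=\mathbb R^3$ and $S=[0,1]$. If a method solves every regular $T$, then for some $T\in\mathcal T$ its outputs diverge with probability at least $1/2$.*

*(ii) Let $\mathcal H=\ell^2\times\mathbb R^2$, and let $S$ be the closed unit ball of $\ell^2$. Suppose that a method solves every regular $T$ for which $E$ is a singleton. Then, for some $T\in\mathcal T$ for which $E$ is a singleton, its outputs fail to converge strongly with probability at least $1/2$.*

*(iii) Let $\mathcal H=\mathbb R^3$ and $S=[0,\infty)$. Suppose that a method solves every regular $T$ with $V\cap K\ne\emptyset$. Then, for some $T\in\mathcal T$ with $E\neq\emptyset$, its outputs are unbounded with probability at least $1/2$.*

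**Proof.** For a continuous convex function $\psi\ge0$ on $S$, put $\mathrm{epi}\,\psi=\{(s,t):s\in S,\ t\ge\psi(s)\}$. If $K=\mathrm{epi}\,\psi\times\{\zeta\}$ with $\zeta\in[0,1]$, then
$$d(V,K)=\inf\psi,\qquad E=\operatorname{argmin}\psi\times\{0\}\times\{\zeta\}.$$
In each case we choose such functions $\psi_1\le\psi_2\le\cdots$ and apply Lemma 8 with
$$D_k=\mathrm{epi}\,\psi_k,\qquad A_k=\operatorname{argmin}\psi_k\times\{0\}\times[0,1].$$
The set $D$ is then the epigraph of $\lim\psi_k$.

(i) Put $\psi_k(s)=2-2^{-k}(1+s)$ for odd $k$, and $\psi_k(s)=2-2^{-k}(2-s)$ for even $k$. The values of $\psi_k$ lie in $[2-2^{1-k},2-2^{-k}]$, so the sequence increases to $2$. The minimizer alternates between $1$ and $0$. Hence $d(x_{n_k},A_k)\to0$ rules out convergence.

(ii) Put
$$\psi_k(s)=3+\sum_{i\ge1}4^{-i}s_i^2-2\cdot4^{-k}(s_k+2).$$
The sequence increases because $1\le s_k+2\le3$. The unique minimizer of $\psi_k$ is the $k$th unit vector, so the sets $A_k$ are at mutual distance $\sqrt2$. This rules out strong convergence. The limit function has the unique minimizer $0$, so $E$ is a singleton.

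(iii) Put $\psi_k(s)=\max\{0,1-s/k\}$. Each $\psi_k$ gives a problem with a common solution, and $\operatorname{argmin}\psi_k=[k,\infty)$. Hence $d(x_{n_k},A_k)\to0$ forces $\|x_{n_k}\|\to\infty$. The limit function is the constant $1$, so $E\neq\emptyset$. □

## 4. Examples

The following examples are analytic. We report no numerical experiments.

**Example 1.** Let $\mathcal H=\mathbb R$, $C=\{0\}$, $F=0$ and $Tx=(x+1)/2$. Then $V=E=\{0\}$ and $K=\{1\}$. In (1) we have $z_n=0$ and
$$x_{n+1}-\tfrac12=(1-\alpha_n-\beta_n)\big(w_n-\tfrac12\big)-\tfrac12\alpha_n.$$
So (1) converges to $1/2$, which lies in neither set. Algorithm 1 gives $x_n\to0$ and $y_n\to1$ for every constant radius.

**Example 2.** Demiclosedness is not listed among the hypotheses of [3], but it cannot simply be dropped. Let $\mathcal H=C=\mathbb R$ and $F=0$. Put $Tx=(x+1)/2$ for $x<1$, and $Tx=2$ otherwise. Then $T$ is quasi-nonexpansive and $V\cap K=\{2\}$.

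Start (1) from $x_0=x_1=0$. If $x_n<1$, choose $\theta_n>0$ so small that $w_n<1$. Then $x_{n+1}$ is a convex combination of $w_n$, $Tw_n$ and $0$, so $x_{n+1}<1$. The iterates therefore do not tend to $2$.

**Example 3.** Let $\mathcal H=\mathbb R^N$. Let $C$, $F$ and $T$ be semialgebraic and satisfy Conditions 1–3, with $T$ continuous. Then (22) follows from the Łojasiewicz inequality and the polynomial growth of continuous semialgebraic functions [24, Section 2.6]. So Corollary 2 applies whenever $E\ne\emptyset$.

In particular, take two nonempty polyhedra, and let $U_1,U_2$ be the averages of the projections onto their respective defining half-spaces. With $C=\mathbb R^N$, $F=I-U_1$ and $T=U_2$, the sets $V$ and $K$ are these polyhedra. Since $K-V$ is closed, $E\neq\emptyset$. Algorithm 1 with the parameters of Corollary 2 thus solves the problem of [10] without inner loops and without assuming uniqueness. It also selects the minimum-norm point of $E$.

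**Remark 2.** We close with four comments.

1. Theorem 2(i) gives the conclusion of the main theorem of [3] for every problem that satisfies its hypotheses and has $I-T$ demiclosed at zero. The cost in operator evaluations per iteration is the same. For bounded $C$, Corollary 1 removes its solvability assumption altogether.
2. By Theorem 3(i), no method achieves $\delta=0$ in Corollary 1, and no method has the guarantees of both Corollaries 1 and 2. By (ii), uniqueness does not restore exactness in infinite dimensions. By (iii), no method can converge on all problems and also find common solutions of arbitrarily large norm.
3. Two successive limits do give the exact answer. Let $E\neq\emptyset$ and $R>\|P_E0\|$. The description of $p_R$ gives $\|p_R\|\le\|P_E0\|$, and (13) gives $d(p_R,K)\to d(V,K)$ as $R\to\infty$. By Lemma 3, $p_R\to P_E0$.
4. We have kept the assumptions of [3] on $F$, and we claim no gain in speed.
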